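\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\sN{\mathcal{N}}
\def\diag{\operatorname{diag}}

\title{A short proof of the rank 1 theorem\\ for flexible memory networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A memory pattern in a recurrent network is flexible if arbitrarily small changes of the weights can store it and erase it. Curto, Degeratu and Itskov showed that a threshold-linear network with as many flexible patterns as its constraint graph allows has a rank 1 completion, provided the first homology of the graph's clique complex vanishes. We give a short, self-contained proof. One Gram matrix supplies both the storing and the erasing perturbation, a trace argument forces rank 1 on each clique, and products along paths give the completion. The argument also identifies the maximally flexible networks on every constraint graph. In a separate section we show that a convention implicit in the original proof, that inactive neurons lie strictly below threshold, is necessary for the theorem.
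\end{abstract}

\begin{small}
\tableofcontents
\end{small}

\section{Introduction}

A network that has to learn quickly is well served by weights that are already close to storing many different patterns. Curto, Degeratu and Itskov \cite{CDI} made this idea precise, using the permitted sets of \cite{HSS} as a model of memories. They asked which networks have the largest number of patterns that small perturbations can switch on and off. Under a topological condition on the allowed connections, the answer is given by matrices of rank 1. Here we derive their result, Theorem~\ref{thm:main} below, from three elementary facts about matrices.

\subsection{Threshold-linear networks and stable sets}

A {\em threshold-linear network} $(W,D)$ on $n$ neurons is the system
\begin{equation}\label{eq:dyn}
\dot x=-Dx+[Wx+b]_+ ,
\end{equation}
where $x\in\RR^n_{\ge0}$ lists the firing rates, $b\in\RR^n$ is a constant input, and $[y]_+=\max(y,0)$ in each coordinate. The matrix $D$ is diagonal with $D_{ii}>0$, and $(-D+W)_{ii}<0$ for all $i$. The {\em support} of a fixed point $x^*$ is $\{i\mid x_i^*>0\}$. We call $x^*$ {\em regular} if $(Wx^*+b)_i<0$ for every $i$ outside its support.

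\begin{definition}[stable and unstable sets]\label{def:stable}
A non-empty set of neurons is {\em stable} if, for some input $b$, it is the support of an asymptotically stable regular fixed point. It is {\em unstable} if there is no $b$ for which it is the support of a Lyapunov stable regular fixed point.
\end{definition}

\noindent The word `regular' does not appear in \cite[Definition 1.1]{CDI}. However, the stability analysis there \cite[Proposition 2.1(ii)]{CDI} assumes regularity, and all later arguments use only the resulting eigenvalue criterion \cite[Theorem 1.2]{CDI}. Our proof applies unchanged if that criterion is taken as the definition. If irregular fixed points are admitted, both the criterion and the main theorem become false (Section~\ref{sec:regular}).

\subsection{Constraint graphs and flexible cliques}

Let $G$ be a simple graph on $\{1,\dots,n\}$. Its {\em clique complex} $X(G)$ consists of all cliques of $G$, including the empty one. We write $\sN(G)$ for the set of networks $(J,D)$ in which $J_{ij}=0$ whenever $i,j$ are distinct and non-adjacent. A zero weight $J_{ij}$ on an edge of $G$ is a {\em silent connection}. An {\em $\varepsilon$-perturbation} is a matrix $A$ that obeys the same constraint as $J$ and has all $|A_{ij}|\le\varepsilon$.\footnote{One may also require $J$ or $A$ to have zero diagonal. This affects none of the proofs.}

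A stable clique is {\em maximally stable} if no larger clique containing it is stable. An unstable clique is {\em minimally unstable} if none of its proper subsets is unstable.

\begin{definition}[flexibility]
A clique $\sigma$ is {\em flexible} for $(J,D)\in\sN(G)$ if, for each $\varepsilon>0$, one $\varepsilon$-perturbation $A$ makes $\sigma$ maximally stable in $(J+A,D)$ and another makes it minimally unstable. The network is {\em maximally flexible} if no member of $\sN(G)$ has more flexible cliques.
\end{definition}

\noindent Finally, $(J,D)$ has a {\em rank 1 completion} if some matrix of rank 1 agrees with $-D+J$ on the diagonal and at all pairs of adjacent vertices.

\subsection{Statement of the results}

For a matrix $M$, let $M_\sigma$ denote the principal submatrix indexed by $\sigma$. Our first statement says that maximal flexibility can be checked one clique at a time, whatever the graph.

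\begin{theorem}\label{thm:local}
A network $(J,D)\in\sN(G)$ is maximally flexible if and only if $(-D+J)_\sigma$ has rank 1 for every non-empty clique $\sigma$. In that case its flexible cliques are the $|X(G)|-n-1$ cliques with at least two vertices.
\end{theorem}

\noindent This contains Theorems 1.5 and 1.8 of \cite{CDI}: networks with a rank 1 completion are maximally flexible, and on the complete graph there are no others. Topology is needed only to fit the rank 1 pieces together, which gives the main theorem of that paper.

\begin{theorem}[{\cite[Theorem 1.7]{CDI}}]\label{thm:main}
If $H_1(X(G);\ZZ)=0$, then every maximally flexible network in $\sN(G)$ has a rank 1 completion and has no silent connections.
\end{theorem}

\subsection{Discussion}

We keep the three-step plan of \cite{CDI}, which contains the only earlier proof we know of. The simplifications lie within the steps.

The first step is to exhibit a network in which all cliques of size at least two are flexible, so that maximality forces the same property. This is the longest part of the original argument \cite[Section 4.2]{CDI}. It evaluates a two-parameter family of $k\times k$ determinants, tunes a parameter to control the signs of all principal minors, treats $k=2$, $k=3$ and $k>3$ separately, and then passes from the complete graph to $G$ by pruning. We instead shift the spectrum of a singular Gram matrix up or down (Lemma~\ref{lem:gram}). This needs no determinants and no cases. The perturbations are supported on the clique itself, so pruning is unnecessary too. A related geometric picture appears in the sequel \cite[Proposition 1]{CDI2}, which describes the stable symmetric perturbations of the all $-1$ matrix using distance geometry and Cayley--Menger determinants. We do not use that result. The diagonal rescaling in Lemma~\ref{lem:scale} is taken from \cite{CDI}.

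The second step is to show that flexibility forces rank 1 on cliques. Here a remark on the trace of an inverse replaces the analysis of marginally stable matrices. The closing $3\times3$ identity is that of \cite[Lemma 3.6]{CDI}.

The third step is the completion. In \cite{CDI}, signs and absolute values are completed separately, using bipartite matrices, cohomology over $\ZZ_2$ and over $\RR$, and the universal coefficient theorem. Working in the multiplicative group $\RR^\times$ does both at once. This is the standard construction of a potential for a balanced gain graph; see \cite{RZ} for balance, \cite[Theorem 5.2]{JLYY} for an additive version on clique complexes, and \cite{HHW} for rank 1 completions of general partial matrices.

Section~\ref{sec:dyn} translates the dynamics into eigenvalues, Section~\ref{sec:matrix} contains the three matrix lemmas, and Section~\ref{sec:flex} proves the two theorems. No result from the papers just cited is assumed. Section~\ref{sec:regular} explains Definition~\ref{def:stable} and is not used in the proofs.

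\section{Stable sets are determined by eigenvalues}\label{sec:dyn}

A square matrix is called {\em stable} when its spectrum lies in the open left half-plane. The following lemma, proved by the linearization in \cite[Section 2]{CDI}, is all that we need about the dynamics.

\begin{lemma}\label{lem:dyn}
A non-empty set $\sigma$ is stable for $(W,D)$ exactly when the matrix $(-D+W)_\sigma$ is stable. If this matrix has an eigenvalue with positive real part, then $\sigma$ is unstable.
\end{lemma}

\begin{proof}
Let $\bar\sigma$ be the complement of $\sigma$. The indicator vector $1_\sigma$ is a regular fixed point for the input $b=(D-W)1_\sigma-1_{\bar\sigma}$. Near any regular fixed point $x^*$ with support $\sigma$, the system \eqref{eq:dyn} is linear in $y=x-x^*$:
$$\dot y_{\bar\sigma}=-D_{\bar\sigma}\,y_{\bar\sigma},\qquad
\dot y_\sigma=(-D+W)_\sigma\,y_\sigma+W_{\sigma\bar\sigma}\,y_{\bar\sigma}.$$
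This system is block triangular and $-D_{\bar\sigma}$ is stable, so both claims follow.
\end{proof}

\section{Matrix-theoretic lemmas}\label{sec:matrix}

All matrices in this section are real, and no networks are involved.

\subsection{Perturbations of rank 1 matrices}

\begin{lemma}[Gram matrices]\label{lem:gram}
Let $k\ge2$. Arbitrarily close to the $k\times k$ matrix of ones there are symmetric matrices $P^+$ and $P^-$ with unit diagonal such that $P^+$ is positive definite, $P^-$ has a negative eigenvalue, and all proper principal submatrices of $P^-$ are positive definite.
\end{lemma}

\begin{proof}
Take $k-1$ linearly independent unit vectors, as close to one another as desired, and adjoin their normalized sum. These $k$ vectors are linearly dependent, but any $k-1$ of them are independent. Hence their Gram matrix $\Gamma$ has least eigenvalue $0$, and its proper principal submatrices are positive definite. It has unit diagonal and is close to the matrix of ones. For small $|t|$, the matrix
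$$(1-t)\Gamma+tI$$
has unit diagonal and least eigenvalue $t$, and its proper principal submatrices are still positive definite. Take $t>0$ for $P^+$ and $t<0$ for $P^-$.
\end{proof}

To carry these matrices over to other matrices of rank 1, we use the entrywise product $(M\circ P)_{ij}=M_{ij}P_{ij}$.

\begin{lemma}[rescaling]\label{lem:scale}
Let $M$ have rank 1 and negative diagonal, and let $P$ be symmetric. Then the eigenvalues of $M\circ P$ are real and have the same signs as those of $-P$.
\end{lemma}

\begin{proof}
Write $M=-uv^T$, so that $u_iv_i>0$, and put $R=\diag(\sqrt{u_iv_i})$ and $S=\diag(u)R^{-1}$. Then $M\circ P=-\diag(u)P\diag(v)=S(-RPR)S^{-1}$. Now apply Sylvester's law of inertia to $RPR$.
\end{proof}

\subsection{Limits of stable matrices}

\begin{lemma}[rank 1]\label{lem:rank}
Let $M$ be a square matrix with negative diagonal. Suppose that each principal submatrix of size 2 or 3 is a limit of stable matrices, and that each one of size 2 is also a limit of matrices that are not stable. Then $M$ has rank 1.
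\end{lemma}

\begin{proof}
A $2\times2$ matrix with negative trace is stable exactly when its determinant is positive. So all $2\times2$ principal minors of $M$ vanish. In terms of $c_{ij}=M_{ij}/M_{ii}$, this says that $c_{ij}c_{ji}=1$.

Let $B=M_{\{i,j,k\}}$ with $i,j,k$ distinct, and suppose that $B$ is invertible. By Cramer's rule $B^{-1}$ has zero diagonal, and so has trace zero. But its three eigenvalues, like those of $B$, lie in the closed left half-plane, and one of them is real and therefore negative. This is a contradiction. Setting $h=c_{ij}c_{jk}c_{ki}$, we conclude that
$$0=\frac{\det B}{M_{ii}M_{jj}M_{kk}}=h+h^{-1}-2,$$
so $h=1$. Thus $c_{ik}=c_{ij}c_{jk}$ for all $i,j,k$, distinct or not, and any two rows of $M$ are proportional.
\end{proof}

\section{Maximally flexible networks}\label{sec:flex}

Throughout this section, $M=-D+J$.

\subsection{Proof of Theorem~\ref{thm:local}}

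\begin{proof}[\bf Proof of Theorem~\ref{thm:local}]
A single neuron is never flexible, since by Lemma~\ref{lem:dyn} it stays stable under small perturbations.

($\Leftarrow$) Suppose that $M$ has rank 1 on every non-empty clique, and let $\sigma$ be a clique with $|\sigma|\ge2$. Index the matrices $P^\pm$ of Lemma~\ref{lem:gram} by $\sigma$, and enlarge them to $n\times n$ matrices by filling in ones. The perturbations
$$A^\pm=M\circ P^\pm-M$$
are arbitrarily small, and they vanish on the diagonal and outside $\sigma\times\sigma$. By Lemmas~\ref{lem:dyn} and~\ref{lem:scale}, a clique $\tau$ is stable in $(J+A^\pm,D)$ exactly when $P^\pm_\tau$ is positive definite, and is unstable if $P^\pm_\tau$ has a negative eigenvalue. Hence $A^-$ makes $\sigma$ minimally unstable, and $A^+$ makes it stable. If $\tau\supsetneq\sigma$, then $P^+_\tau$ contains a $2\times2$ principal submatrix of ones and is not positive definite. So $A^+$ makes $\sigma$ maximally stable. All cliques of size at least two are therefore flexible, and no network can do better.

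($\Rightarrow$) The hypothesis of the previous paragraph can be met on any graph and for any $D$: take $J_{ij}=-D_{ii}$ for adjacent $i,j$, and $J_{ij}=0$ otherwise. So in a maximally flexible network, every clique $\tau$ with $|\tau|\ge2$ is flexible. By Lemma~\ref{lem:dyn}, each such $M_\tau$ is a limit both of stable matrices and of matrices that are not stable. Lemma~\ref{lem:rank} now applies to $M_\sigma$ for every non-empty clique $\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
For adjacent $i,j$, put $c_{ij}=M_{ij}/M_{ii}$. By Theorem~\ref{thm:local}, $M$ has rank 1 on each edge and each triangle of $G$. This gives, respectively,
$$c_{ij}c_{ji}=1\qquad\text{and}\qquad c_{ij}c_{jk}c_{ki}=1.$$
The first identity rules out silent connections. It also shows that sending the oriented edge $(i,j)$ to $c_{ij}$ defines a homomorphism from the integral 1-chains of $X(G)$ to $\RR^\times$. By the second identity, this homomorphism is trivial on boundaries. Since $H_1(X(G);\ZZ)=0$, every closed walk is a boundary, so the product of the $c_{ij}$ along it equals 1.

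Choose a root in each component of $G$, and let $w_i$ be the product along a path from the root to $i$. This does not depend on the path, so $w_j=w_ic_{ij}$ for adjacent $i,j$. Therefore
$$M_{ij}=\frac{M_{ii}}{w_i}\,w_j\qquad\text{whenever $i=j$ or $i,j$ are adjacent.}$$
The right-hand side, taken over all $i$ and $j$, is the required matrix of rank 1.
\end{proof}

\section{Regularity cannot be dropped}\label{sec:regular}

In this section only, we delete the word `regular' from Definition~\ref{def:stable}. A stable principal submatrix still yields a stable set. The converse now fails, because an inactive neuron that sits exactly at threshold can damp an oscillation of the active ones.

\begin{proposition}
If irregular fixed points are admitted, there is a maximally flexible network on four neurons that has no rank 1 completion, although $X(G)$ is contractible.
\end{proposition}

\begin{proof}
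Let $G$ consist of the triangles $123$ and $124$, so that $X(G)$ is contractible. Take $D=I$, $a=2+\sqrt3$, and
$$J=\begin{pmatrix}0&1&-1&-1\\ 1&0&a&1\\ -1&a^{-1}&0&0\\ -1&1&0&0\end{pmatrix},\qquad M=-I+J.$$
Using $a+a^{-1}=4$, one finds
\begin{equation}\label{eq:char}
\det(\lambda I-M)=\lambda^2(\lambda+a)(\lambda+a^{-1}),\qquad
\det(\lambda I-M_{123})=\lambda^3+3\lambda^2+2.
\end{equation}
Thus $M_{123}$ is invertible, and there is no rank 1 completion. Moreover, $M_{123}$ has trace $-3$ and a real eigenvalue below $-3$, so it has an eigenvalue with positive real part. We give three matrices $W$, arbitrarily close to $J$, which together show that all five edges and both triangles are flexible.

We will use the following test. Suppose that $z$ vanishes outside $\sigma$, that $z_\sigma$ is an eigenvector of $(-I+W)_\sigma$ with eigenvalue $\lambda>0$, and that $(Wz)_j\le0$ for $j\notin\sigma$. If $x^*$ is any fixed point with support $\sigma$ and $\eta>0$, then $x^*+\eta e^{\lambda t}z$ solves \eqref{eq:dyn} until it leaves a neighborhood of $x^*$ that is independent of $\eta$. Hence $\sigma$ is unstable.

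\smallskip
\noindent{\em (i) Minimally unstable edges.} Let $W=(1+\delta)J$ with $\delta>0$. Single neurons are stable. The test applies with $\lambda=\delta$ to the edges $12,13,23,14,24$, using the vectors
$$e_1+e_2,\qquad e_1-e_3,\qquad -ae_2-e_3,\qquad e_1-e_4,\qquad -e_2-e_4 .$$

\noindent{\em (ii) Maximally stable edges and minimally unstable triangles.} First form $W$ by multiplying $J_{12}$ and $J_{21}$ by $1-\delta$, with $\delta>0$ small. Then $\det(I-W)=-4\delta-\delta^2$ and $\det(I-W)_{124}=-\delta^2$. Next multiply all of $W$ by a number slightly below 1, keeping both determinants negative. All edges are now stable, while $-I+W$ and $(-I+W)_{124}$ each have a positive eigenvalue. It remains to see that both triangles are unstable.

For $124$, choose the sign of the eigenvector so that $(Wz)_3\le0$, and use the test. A regular fixed point with support $123$ is unstable because $(-I+W)_{123}$ is close to $M_{123}$. At an irregular one, neuron 4 is at threshold. Choose an eigenvector $z$ of $-I+W$ with eigenvalue $\lambda>0$ and $z_4\ge0$. Then $(Wz)_4=(1+\lambda)z_4\ge0$, so $x^*+\eta e^{\lambda t}z$ is again an escaping solution.

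\smallskip
\noindent{\em (iii) Maximally stable triangles.} Let $W=(1-\delta)J$ with $0<\delta<1$. Both triangles are maximal cliques, so we need only prove stability. For $124$ this holds because $J_{124}$ has eigenvalues $1,1,-2$.

For $123$, take $x^*=(1,1,1,0)^T$ and $b=x^*-Wx^*$, which puts neuron 4 at threshold. Near $x^*$, the solutions of \eqref{eq:dyn} are $x(t)=x^*+e^{-\delta t}\xi((1-\delta)t)$, where $\dot\xi=M\xi+re_4$ and $r=[-(J\xi)_4]_+$. Equivalently,
\begin{equation}\label{eq:duhamel}
\xi(t)=e^{tM}\xi(0)+\int_0^t r(s)\,e^{(t-s)M}e_4\,ds .
\end{equation}
By \eqref{eq:char} we have $\|e^{tM}\|\le C_1(1+t)$. By \eqref{eq:char} and Cramer's rule, the function $K(t)=(Je^{tM})_{44}$ has Laplace transform
$$(\lambda+1)\frac{\det(\lambda I-M_{123})}{\det(\lambda I-M)}-1
=\frac{2(1+\lambda^{-1}+\lambda^{-2})}{(\lambda+a)(\lambda+a^{-1})}.$$
So $K$ is a sum of convolutions of positive functions, and $K\ge0$. Since $r\ge0$, equation \eqref{eq:duhamel} gives $(J\xi(t))_4\ge(Je^{tM}\xi(0))_4$, and hence $r(t)\le C_2(1+t)|\xi(0)|$. Substituting this back into \eqref{eq:duhamel} yields $|\xi(t)|\le C_3(1+t)^3|\xi(0)|$. The factor $e^{-\delta t}$ therefore makes $x^*$ asymptotically stable.
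\end{proof}

\end{document}
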